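# Generalization beyond Pointwise Learning: An Elementary Proof by Affine Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive and metric learning use losses that take several samples at once, so their empirical risks are averages of dependent terms. Dong et al. (2024) bounded the generalization error of such methods by the mutual information between the hypothesis and subsets of the training data. We give an elementary proof of their main theorem, with the same assumptions and constant, for every loss order and every admissible subset size. The proof compares the joint law of hypothesis and data with one explicit likelihood ratio whose factors are affine in the loss. Starting from the definition of mutual information, it uses only concavity of the logarithm, one scalar integral, and one average over index tuples. It needs no exponential-moment estimate, parameter optimization, chain rule, or data-processing inequality. The same method recovers their binary KL, conditional mutual information, loss-difference, and fast-rate bounds in the forms stated below.

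## 1. Introduction

Ranking, metric learning, and contrastive learning evaluate a hypothesis on pairs, triplets, or longer tuples of examples. If the loss takes $m$ of the $n$ training samples, the empirical risk is a U-statistic of order $m$ (Hoeffding, 1963; Clémençon et al., 2008). Its terms share samples and are dependent even for a fixed hypothesis.

Information-theoretic analysis controls generalization by how much the output of an algorithm reveals about its input. For $m=1$, the bound of Xu & Raginsky (2017) was refined to individual samples and subsets (Bu et al., 2020; Harutyunyan et al., 2021). Related bounds use supersamples, evaluated losses, and loss differences (Steinke & Zakynthinou, 2020; Hellström & Durisi, 2022; Wang & Mao, 2023). Dong et al. (2024) extended this theory to arbitrary $m$. We take their Theorem 3.2, which gives the $\sqrt{m/n}$ scaling, as their main theorem. We also prove their principal prediction-based result, Theorem 4.2.

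The published proof of the main theorem has two stages. It first bounds the contribution of one tuple, using a decoupling lemma that rests on subgaussianity and an optimized change of measure. It then combines tuples, using superadditivity of mutual information, Jensen's inequality, and a regrouping of nested sums. We replace both stages by one calculation. Our contributions are the following:

- We prove the main theorem at full strength from the definition of mutual information. The complete argument is in Appendices A, B.1, and B.2, and it invokes no result from the works cited.
- The same calculation gives the binary KL bound, which has a separate proof in the original paper.
- We obtain the square-root supersample and loss-difference bounds by substitution, and the prediction-based fast-rate bound from another affine ratio.

The bounds are known, and our contribution is the proof. The division into independent blocks is due to Hoeffding (1963). Affine factors come from the literature on betting (Kelly, 1956; Jang et al., 2023). Section 5 compares the proof with the shortest alternatives we know, and Appendix D.2 gives detailed attributions.

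## 2. Preliminaries

Logarithms are natural and all functions are measurable. The KL divergence is $D(P\|Q)=\mathbb E_P[\log(dP/dQ)]$ if $P\ll Q$, and $+\infty$ otherwise. Mutual information (MI) is $I(Y;X)=D(P_{Y,X}\|P_YP_X)$. We write $I^z(Y;X)$ for the MI under the conditional law given $Z=z$. Its mean over $Z$ is the conditional mutual information (CMI). The binary KL divergence is

$$d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$

where $0\log(0/b)=0$, and $a\log(a/0)=+\infty$ for $a>0$.

### 2.1. Generalization Error

Let $Z=(Z_1,\dots,Z_n)\sim\mu^n$, and let an algorithm $P_{W|Z}$ produce the hypothesis $W$. Throughout, the loss is a function $\ell:\mathcal W\times\mathcal Z^m\to[0,1]$. Neither the loss nor the algorithm is assumed symmetric in the samples.

Let $\mathsf P_n^r$ be the set of ordered $r$-tuples of distinct indices in $\{1,\dots,n\}$, and let $\mathsf C_n^r$ be the set of $r$-element subsets. Write $Z_v$ for the samples indexed by $v$, and put $L(w)=\int\ell(w,z)\,\mu^m(dz)$. The expected population risk, expected empirical risk, and generalization error are

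$$L=\mathbb E[L(W)],\qquad L_n=\frac1{|\mathsf P_n^m|}\sum_{v\in\mathsf P_n^m}\mathbb E[\ell(W,Z_v)],\qquad \overline{\mathrm{gen}}=L-L_n.$$

For $u\in\mathsf P_n^{km}$ and $1\le j\le k$, the $j$-th block of $u$ is $u[j]=(u_{(j-1)m+1},\dots,u_{jm})$.

### 2.2. Supersample Setting

This subsection is not needed for the main theorem. Let $\widetilde Z=(\widetilde Z_i^0,\widetilde Z_i^1)_{i=1}^n$ have i.i.d. entries with law $\mu$, and let $S$ be uniform on $\{0,1\}^n$ and independent of $\widetilde Z$. The algorithm receives $\widetilde Z_S=(\widetilde Z_i^{S_i})_{i=1}^n$, and the complementary bits $\overline S$ select the test set. The conditional law of $(W,\widetilde Z_S,\widetilde Z_{\overline S})$ given $S=s$ does not depend on $s$, so this triple is independent of $S$.

For $v\in\mathsf P_n^m$ and $b\in\{0,1\}^m$, put $\widetilde Z_v^b=(\widetilde Z_{v_i}^{b_i})_{i=1}^m$ and $L_v^b=\ell(W,\widetilde Z_v^b)$. Abbreviate the training and test losses as $\ell_v^{\rm tr}=L_v^{S_v}$ and $\ell_v^{\rm te}=L_v^{\overline S_v}$. Then $\mathbb E[\ell_v^{\rm te}]=L$, and the average of $\mathbb E[\ell_v^{\rm tr}]$ over $v$ is $L_n$.

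Of the two strings $S_v$ and $\overline S_v$, let $\Phi_v^-$ be the one beginning with $0$, and $\Phi_v^+$ the one beginning with $1$. This agrees with the XOR construction of Dong et al. (2024). Define $L_v^{\Phi_v}=(L_v^{\Phi_v^-},L_v^{\Phi_v^+})$ and $\Delta_v^{\Phi_v}=L_v^{\Phi_v^+}-L_v^{\Phi_v^-}$, so that

$$\ell_v^{\rm te}-\ell_v^{\rm tr}=(-1)^{S_{v_1}}\Delta_v^{\Phi_v}.\tag{1}$$

## 3. Hypothesis-based Generalization Bounds

### 3.1. Generalization Bounds with Input-output MI

The main theorem extends the subset bound of Harutyunyan et al. (2021) to losses of every order.

**Theorem 3.1** (Theorem 3.2 in Dong et al., 2024). *For every integer $k$ with $1\le k\le n/m$,*

$$|\overline{\mathrm{gen}}|\le\frac1{|\mathsf C_n^{km}|}\sum_{u\in\mathsf C_n^{km}}\sqrt{\frac1{2k}I(W;Z_u)}.$$

An ordered list of $km$ samples consists of $k$ independent blocks. It therefore suffices to treat one such list and then average. The following lemma handles one list.

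**Lemma 3.2.** *Let $X=(X_1,\dots,X_k)$ have independent coordinates, and let $Y$ be jointly distributed with $X$. Let $f_1,\dots,f_k$ take values in $[0,1]$, and put*

$$h_j(y)=\mathbb E[f_j(y,X_j)],\qquad p=\frac1k\sum_{j=1}^k\mathbb E[f_j(Y,X_j)],\qquad q=\frac1k\sum_{j=1}^k\mathbb E[h_j(Y)],$$

*where $h_j(y)$ is computed under the marginal law of $X_j$. Then*

$$2k(p-q)^2\le k\,d(p\|q)\le I(Y;X).$$

The idea is to take the likelihood ratio of a $p$-coin to a $q$-coin, extend it affinely from $\{0,1\}$ to $[0,1]$, and multiply over the blocks:

$$g(t)=\frac pq\,t+\frac{1-p}{1-q}(1-t),\qquad R(y,x)=\prod_{j=1}^k\frac{g(f_j(y,x_j))}{g(h_j(y))}.\tag{2}$$

Since $g$ is affine, $R$ has mean exactly one under $P_YP_X$, and there is no moment to estimate. Hence $\mathbb E[\log R(Y,X)]\le I(Y;X)$. By concavity, the expected logarithm of the numerator is at least $k\,d(p\|q)$, while that of the denominator is at most zero.

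Keeping the middle term of Lemma 3.2 gives the binary KL bound as well.

**Theorem 3.3** (Theorem 3.3 in Dong et al., 2024). *For every integer $k$ with $1\le k\le n/m$,*

$$d(L_n\|L)\le\frac1{k|\mathsf C_n^{km}|}\sum_{u\in\mathsf C_n^{km}}I(W;Z_u).$$

*If $L_n=0$, the right-hand side also bounds $L$.*

### 3.2. Generalization Bounds with CMI

Once the supersample is fixed, the blocks of selection bits can serve as the independent coordinates in Lemma 3.2.

**Theorem 3.4** (Theorem 3.6 in Dong et al., 2024). *For every integer $k$ with $1\le k\le n/m$,*

$$|\overline{\mathrm{gen}}|\le\frac1{|\mathsf C_n^{km}|}\sum_{u\in\mathsf C_n^{km}}\mathbb E_{\widetilde Z}\sqrt{\frac2kI^{\widetilde Z}(W;S_u)}.$$

## 4. Prediction-based Generalization Bounds

### 4.1. Loss-difference Generalization Bounds

The variable $Y$ in Lemma 3.2 need not be the hypothesis. Identity (1), due to Dong et al. (2024), expresses each tuple's contribution through one real number and one bit. Taking these as $Y$ and $X$ gives their low-dimensional bound.

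**Theorem 4.1** (Theorem 4.2 in Dong et al., 2024). *In the supersample setting,*

$$|\overline{\mathrm{gen}}|\le\frac1{|\mathsf P_n^m|}\sum_{v\in\mathsf P_n^m}\sqrt{2I(\Delta_v^{\Phi_v};S_{v_1})}.$$

### 4.2. Fast-rate Generalization Bounds

Affine ratios also explain the constants in the fast-rate bound. The numbers $e^{C_2}$ and $2-e^{C_2}$ below are the two extreme values $1\pm\lambda$ of such a ratio.

**Theorem 4.2** (Theorem 4.6 in Dong et al., 2024). *Put*

$$J=\frac1{|\mathsf P_n^m|}\sum_{v\in\mathsf P_n^m}\min\Big\{I(L_v^{\Phi_v};S_{v_1}),\;2I(L_v^{\Phi_v^+};S_{v_1})\Big\}.$$

*If $0<C_2<\log2$ and $C_1\ge-\log(2-e^{C_2})/C_2-1$, then*

$$\overline{\mathrm{gen}}\le C_1L_n+J/C_2.$$

*If $L_n=0$, then $L\le J/\log2$.*

## 5. Comparison of Proofs

Any proof of Theorem 3.1 looks short once a strong enough lemma is quoted. We therefore compare what each route needs when started from the definition of MI. In the table, "Gibbs" is Lemma A.1 and "Pinsker" is the scalar Lemma A.2. Every route also averages over indices.

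| Route | Ingredients | Also gives Theorem 3.3 |
|---|---|---|
| (a) Dong et al. (2024) | Gibbs; Hoeffding's lemma; optimization of an exponent; superadditivity of MI via the chain rule; Jensen across blocks | No |
| (b) Blocks, then the lemma of Xu & Raginsky (2017) | Gibbs; Hoeffding's lemma; optimization of an exponent | No |
| (c) Blocks, then the method of Hellström & Durisi (2022) | Gibbs; an exponential-moment bound for a relaxed divergence $d_\gamma$; convexity of $d_\gamma$; the identity $\sup_\gamma d_\gamma=d$; Pinsker | Yes |
| (d) Random rounding of each loss to a bit | Data processing; superadditivity of MI; Jensen across blocks; Pinsker | Yes |
| This paper | Gibbs; a chord and a tangent of the logarithm; Pinsker | Yes |

Routes (b)–(d) adapt standard arguments. We have not seen them written out for this theorem, but an expert could assemble them, so we count them as known.

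The closest competitor is (b), and our saving over it is smaller than over the published proof. Written in full, (b) introduces a free exponent, bounds a moment generating function by a Bernoulli one, bounds the logarithm of the latter by a second-order Taylor argument, changes measure, and optimizes the exponent away. The ratio (2) removes this passage to exponential moments and back. The remaining analytic estimate is the one-line integral in Lemma A.2, and the binary KL bound is obtained on the way. Lemma A.2 is itself a special case of Theorem 3.1 (Appendix D.1), so every proof of the theorem must establish it in some form.

## 6. Conclusion

The input-output MI bound for losses of arbitrary order follows from one explicit likelihood ratio and one average over ordered tuples. The same method gives the four companion bounds stated above. We have not revisited the other results of Dong et al. (2024), such as monotonicity in $k$ and the analysis of Langevin dynamics.

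## A. Prerequisite Lemmas

Both lemmas are classical. We include their proofs so that the whole argument is visible.

**Lemma A.1** (Gibbs' inequality). *If $R>0$, $\log R$ is bounded, and $\mathbb E_Q[R]=1$, then $\mathbb E_P[\log R]\le D(P\|Q)$.*

*Proof.* We may assume $D(P\|Q)<\infty$. The density $\rho=dP/dQ$ is positive $P$-almost surely, and $\log t\le t-1$ gives

$$\mathbb E_P[\log R]-D(P\|Q)=\mathbb E_P\Big[\log\frac R\rho\Big]\le\mathbb E_P\Big[\frac R\rho\Big]-1\le\mathbb E_Q[R]-1=0.\qquad\square$$

**Lemma A.2** (Binary Pinsker inequality). *For $p,q\in(0,1)$, we have $d(p\|q)\ge2(p-q)^2$.*

*Proof.* Since $t(1-t)\le1/4$, for either order of $p$ and $q$,

$$d(p\|q)=\int_p^q\frac{t-p}{t(1-t)}\,dt\ge4\int_p^q(t-p)\,dt=2(p-q)^2.\qquad\square$$

## B. Omitted Proofs in Section 3

### B.1. Proof of Lemma 3.2

**Lemma 3.2** (Restated). *For independent $X_1,\dots,X_k$, with $f_j,h_j,p,q$ as in Section 3.1, we have $2k(p-q)^2\le k\,d(p\|q)\le I(Y;X)$.*

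*Proof.* Suppose first that $p,q\in(0,1)$, and define $g$ and $R$ by (2). The function $g$ is affine and positive on $[0,1]$, and $g(q)=1$. In particular, $\log R$ is bounded. For each fixed $y$, independence of the $X_j$ gives

$$\mathbb E[R(y,X)]=\prod_{j=1}^k\frac{\mathbb E[g(f_j(y,X_j))]}{g(h_j(y))}=1.$$

Thus $R$ has mean one under $P_YP_X$.

The logarithm lies above its chords and below its tangent at $1$. Hence, for $t\in[0,1]$,

$$t\log\frac pq+(1-t)\log\frac{1-p}{1-q}\;\le\;\log g(t)\;\le\;g(t)-1.$$

Both outer expressions are affine in $t$. Apply Lemma A.1, then use the lower bound at $t=f_j(Y,X_j)$ and the upper bound at $t=h_j(Y)$:

$$\begin{aligned}
I(Y;X)&\ge\sum_{j=1}^k\mathbb E[\log g(f_j(Y,X_j))]-\sum_{j=1}^k\mathbb E[\log g(h_j(Y))]\\
&\ge k\,d(p\|q)-k\,(g(q)-1)=k\,d(p\|q).
\end{aligned}$$

Lemma A.2 gives the other inequality.

If $p$ or $q$ lies in $\{0,1\}$, apply the case just proved to $\varepsilon+(1-2\varepsilon)f_j$ and let $\varepsilon\downarrow0$. The MI is unchanged, and $d(\varepsilon+(1-2\varepsilon)p\,\|\,\varepsilon+(1-2\varepsilon)q)$ tends to $d(p\|q)$ in $[0,\infty]$. $\square$

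### B.2. Proof of Theorem 3.1

**Theorem 3.1** (Restated). *For $1\le k\le n/m$, the average of $\sqrt{I(W;Z_u)/(2k)}$ over $u\in\mathsf C_n^{km}$ is at least $|\overline{\mathrm{gen}}|$.*

*Proof.* Fix $u\in\mathsf P_n^{km}$ and put $p_u=\frac1k\sum_j\mathbb E[\ell(W,Z_{u[j]})]$. The blocks $Z_{u[j]}$ are independent, each with law $\mu^m$. Lemma 3.2 with $Y=W$, $X_j=Z_{u[j]}$, and $f_j=\ell$ has $p=p_u$ and $q=L$, so

$$2k(p_u-L)^2\le k\,d(p_u\|L)\le I(W;Z_u).\tag{3}$$

When $u$ is uniform on $\mathsf P_n^{km}$, each block $u[j]$ is uniform on $\mathsf P_n^m$. The average of $p_u$ is therefore $L_n$, and

$$|\overline{\mathrm{gen}}|\le\frac1{|\mathsf P_n^{km}|}\sum_{u\in\mathsf P_n^{km}}|L-p_u|\le\frac1{|\mathsf P_n^{km}|}\sum_{u\in\mathsf P_n^{km}}\sqrt{\frac{I(W;Z_u)}{2k}}.$$

Since $I(W;Z_u)$ does not depend on the order of $u$, the last expression equals the average over $\mathsf C_n^{km}$. $\square$

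### B.3. Proof of Theorem 3.3

*Proof.* Average the second inequality in (3) over $u$, and use the convexity of $p\mapsto d(p\|L)$. For the final assertion, $d(0\|L)=-\log(1-L)\ge L$. $\square$

### B.4. Proof of Theorem 3.4

*Proof.* Fix $u\in\mathsf P_n^{km}$ and work under the conditional law given $\widetilde Z=\widetilde z$. Apply Lemma 3.2 with $Y=W$, $X_j=S_{u[j]}$, and

$$f_j(w,b)=\tfrac12\Big(1+\ell(w,\widetilde z_{u[j]}^{\,\overline b})-\ell(w,\widetilde z_{u[j]}^{\,b})\Big).$$

The $X_j$ are independent and uniform, and $f_j(w,b)+f_j(w,\overline b)=1$. Thus $q=1/2$, and the lemma reads

$$\Big|\frac1k\sum_{j=1}^k\mathbb E\big[\ell_{u[j]}^{\rm te}-\ell_{u[j]}^{\rm tr}\,\big|\,\widetilde Z=\widetilde z\big]\Big|\le\sqrt{\frac2kI^{\widetilde z}(W;S_u)}.$$

The expression inside the absolute value averages to $\overline{\mathrm{gen}}$ over $\widetilde z$ and $u$. Conclude as in Appendix B.2. $\square$

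## C. Omitted Proofs in Section 4

### C.1. Proof of Theorem 4.1

*Proof.* Fix $v\in\mathsf P_n^m$. Apply Lemma 3.2 with $k=1$, $Y=\Delta_v^{\Phi_v}$, $X_1=S_{v_1}$, and $f_1(\delta,s)=(1+(-1)^s\delta)/2$. Then $q=1/2$, and (1) gives $p-q=\frac12\mathbb E[\ell_v^{\rm te}-\ell_v^{\rm tr}]$. Hence

$$\big|\mathbb E[\ell_v^{\rm te}-\ell_v^{\rm tr}]\big|\le\sqrt{2I(\Delta_v^{\Phi_v};S_{v_1})}.$$

Averaging over $v$ proves the theorem. $\square$

### C.2. Proof of Theorem 4.2

*Proof.* Put $\lambda=e^{C_2}-1\in(0,1)$. Fix $v\in\mathsf P_n^m$, and define

$$c_v=\mathbb E\big[\log(1+\lambda\ell_v^{\rm te})+\log(1-\lambda\ell_v^{\rm tr})\big].$$

Consider the ratios

$$R_1=1+\lambda(-1)^{S_{v_1}}\Delta_v^{\Phi_v},\qquad R_2=1+\lambda(-1)^{S_{v_1}}L_v^{\Phi_v^+}.$$

They are functions of $(L_v^{\Phi_v},S_{v_1})$ and $(L_v^{\Phi_v^+},S_{v_1})$, respectively. Each lies in $[1-\lambda,1+\lambda]$ and has mean one under the corresponding product of marginals.

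By (1),

$$R_1=1+\lambda(\ell_v^{\rm te}-\ell_v^{\rm tr})\ge(1+\lambda\ell_v^{\rm te})(1-\lambda\ell_v^{\rm tr}),$$

so Lemma A.1 gives $c_v\le I(L_v^{\Phi_v};S_{v_1})$.

Next, $R_2$ equals $1+\lambda\ell_v^{\rm te}$ when $S_{v_1}=0$, and $1-\lambda\ell_v^{\rm tr}$ when $S_{v_1}=1$. The pair $(\ell_v^{\rm te},\ell_v^{\rm tr})$ is independent of $S$ by Section 2.2, so $\mathbb E[\log R_2]=c_v/2$. Lemma A.1 gives $c_v\le2I(L_v^{\Phi_v^+};S_{v_1})$.

Thus $J$ is at least the average of $c_v$. Concavity gives $\log(1\pm\lambda t)\ge t\log(1\pm\lambda)$ for $t\in[0,1]$, and therefore

$$J\ge C_2L+L_n\log(2-e^{C_2})\ge C_2\big(\overline{\mathrm{gen}}-C_1L_n\big),$$

where the last step uses the condition on $C_1$. If $L_n=0$, let $C_2\uparrow\log2$ in the first inequality. $\square$

## D. Additional Discussions

### D.1. Equality in Lemma 3.2

The ratio (2) is the true likelihood ratio in an extremal example. Fix $p,q\in(0,1)$. Let $X_1,\dots,X_k$ be uniform on $[0,1)$, and let $N_1,\dots,N_k$ have density $p/q$ on $[0,q)$ and $(1-p)/(1-q)$ on $[q,1)$, with all $2k$ variables independent. Set

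$$Y_j=(X_j+N_j)\bmod1,\qquad f_j(y,x)=\mathbf 1\{(y_j-x)\bmod1<q\}.$$

Then $Y=(Y_1,\dots,Y_k)$ is uniform, $h_j\equiv q$, and $\mathbb E[f_j(Y,X_j)]=p$. The density of $P_{Y,X}$ with respect to $P_YP_X$ is $\prod_jg(f_j(y,x_j))=R(y,x)$. Hence $I(Y;X)=k\,d(p\|q)$.

For $k=1$, this is a learning problem with $n=m=1$, $L_n=p$, and $L=q$. Theorem 3.1 for that problem is exactly Lemma A.2.

### D.2. Additional Related Works

**Independent blocks.** Hoeffding (1963) wrote a U-statistic as an average of means over disjoint blocks. Clémençon et al. (2008) used this representation for ranking, and Ralaivola et al. (2010) used it in PAC-Bayes bounds. Appendix B.2 uses the same device.

**Binary KL bounds.** The statement of Lemma 3.2 is essentially contained in Lemmas 1 and 2 of Hellström & Durisi (2022). Following Catoni (2007) and McAllester (2013), they work with $d_\gamma(p\|q)=\gamma p-\log(1-q+qe^\gamma)$. Our $g(t)$ is proportional to $1-t+te^\gamma$ at the maximizing value $e^\gamma=p(1-q)/(q(1-p))$. This chord of the exponential already appears in the proof of Theorem 1 of Hoeffding (1963). Those arguments use it to bound an exponential test function, whereas we use the chord itself as the test function. Lemma A.1 is the elementary direction of the Donsker–Varadhan formula, which is also the only direction that routes (a)–(c) require.

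**Betting.** Each factor in (2) has the form $1+\lambda_j(y)(f_j-h_j(y))$, the return on a fair bet. The link between logarithmic wealth and MI goes back to Kelly (1956). The closest use we know in learning theory is by Jang et al. (2023). They derive time-uniform PAC-Bayes bounds, including a binary KL bound, from the optimal wealth of such bets and a regret bound that contributes an additive logarithmic term. For a bound in expectation, $p$ and $q$ are deterministic, so the bet can be written down in advance and no regret bound is needed.

**Other approaches.** Liu et al. (2026) derive change-of-measure inequalities from data processing through an indicator, in the spirit of route (d). Dong et al. (2025) sharpen supersample bounds using the binary Jensen–Shannon divergence. We claim no improvement on the bounds in either work.
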